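# Asymptotically Minimax Rules Under Zero-One Loss for a Restricted Location Parameter in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimax estimation under zero-one loss of a location parameter restricted to a compact set $\Omega\subset\mathbf R^m$ of positive volume. For a positive, regular noise density, we prove that as the tolerance region $K$ shrinks, the minimax probability of success is asymptotic to $\kappa(\Omega)|K|$, whatever the shape of $K$. We give a variational formula for $\kappa$.

Under a condition on the score, satisfied by strictly log-concave noise and by three or more Student observations, the limit problem has a unique least favorable prior and a unique minimax rule. This rule is nonrandomized, is an exact equalizer, and is an optimal transport map. Every asymptotically minimax sequence of rules converges to it.

For one observation with $C^2$ noise density whose logarithm has negative definite Hessian, $\kappa^{-1/m}$ satisfies a Brunn–Minkowski inequality, and the least favorable prior on a convex set is log-concave. For normal noise and convex $\Omega$, the rule solves a Monge–Ampère eigenvalue problem. For one Cauchy observation and any interval, it is obtained in closed form.

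In the opposite regime, with a fixed spherical tolerance and small normal noise, we determine the sharp asymptotic minimax risk for all but countably many dilates of any convex body.

## 1 Introduction

We consider the estimation of a location parameter $\theta$ that is known to lie in a compact set, when an estimate succeeds only if it meets a prescribed tolerance. Kamberova and Mintz (1999) studied this problem with the localization of a mobile robot in mind. A robot's workspace has two or three dimensions, but their solution is for an interval.

**Definition 1.1 (The minimax problem):** A *workspace* is a compact set $\Omega\subset\mathbf R^m$ with Lebesgue measure $|\Omega|>0$. A *tolerance region* is a bounded Borel set $K\subset\mathbf R^m$ with $|K|>0$. We observe $Z_i=\theta+V_i$, $1\le i\le n$, where $\theta\in\Omega$ and the $V_i$ are independent with density $f$. Write $p_\theta(z)=\prod_i f(z_i-\theta)$. A *rule* is a Borel map $\delta:\mathbf R^{mn}\to\mathbf R^m$. The loss of action $a$ is zero if $\theta\in a+K$, and one otherwise. The minimax risk is $1-S(K)$, where

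$$S(K)=\sup_\delta\ \inf_{\theta\in\Omega}\ P_\theta[\theta\in\delta(Z)+K].$$

Thus $S(K)$ is the best confidence coefficient available to a region of the given size and shape.

**Definition 1.2 (Regular noise):** The density $f$ is *regular* if it is positive and $C^1$, and $\int\sup_{|y-x|\le1}f(y)\,dx<\infty$. We assume this throughout.

**Definition 1.3 (The score condition):** The *score condition* holds if, for almost every $z$, the map $\theta\mapsto\nabla_z\log p_\theta(z)$ is one-to-one on $\Omega$.

This condition takes the place of a monotone likelihood ratio (MLR). It holds for every $n$ if $f$ is strictly log-concave. It also holds for the Student densities $f\propto(\nu+|x|^2)^{-(\nu+m)/2}$, including the Cauchy, if $n\ge3$. Indeed, equal scores at $\theta\ne\theta'$ force each $z_i$ to lie on the line through $\theta$ and $\theta'$, with $(z_i-\theta)\cdot(z_i-\theta')=\nu$. At most two points do so.

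For $m=n=1$, Zeytinoglu and Mintz (1984) found minimax rules for symmetric MLR noise. Kamberova and Mintz (1999) weakened the MLR condition, and constructed nonmonotone near-minimax rules for Cauchy noise on an interval three tolerance widths long. Both papers seek a Bayes rule with almost constant risk, and both use the order of the line to construct it.

Under quadratic loss, exact solutions for a bounded normal mean are known for small intervals and balls: Casella and Strawderman (1981), Berry (1990). Levit (1980) and Bickel (1981) give second-order expansions for large sets, and Montiel Olea and Zubova (2026) give numerical approximations. Evans, Hansen and Stark (2005) minimize the expected size of a confidence set, and Gupta et al. (2023) treat an unrestricted scalar location. Maximizing the probability of a shrinking neighborhood goes back to Weiss and Wolfowitz (1967), who let the sample size grow. Here the sample size is fixed.

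Our results fall into three groups.

1. We solve the problem to first order as the tolerance shrinks, for every workspace and every regular noise. Under the score condition, we identify the unique limit of all asymptotically minimax rules.
2. For one observation, we describe this solution. The principal results are a Brunn–Minkowski inequality and log-concavity of the least favorable prior, under a strict log-concavity assumption on the noise. We also obtain closed forms on an interval.
3. Since the confidence coefficient tends to zero with the tolerance, we also treat the high-confidence regime, for normal noise and a spherical tolerance.

We do not find exact minimax rules between these two regimes.

Section 2 contains the general theory for tight tolerances. Section 3 treats log-concave noise and the geometry of the workspace, and Section 4 treats Cauchy noise. Section 5 is concerned with high confidence, and Section 6 concludes.

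## 2 Minimax Equalizer Rules

**Definition 2.1 (The constant $\kappa$):** For a bounded Borel function $\lambda\ge0$ on $\Omega$, let

$$u_\lambda(z)=\operatorname*{ess\,sup}_{\theta\in\Omega}\lambda(\theta)p_\theta(z),\qquad \kappa=\kappa(\Omega)=\inf\Big\{\int u_\lambda\,dz:\ \int_\Omega\lambda\,d\theta=1\Big\}. \tag{2.1}$$

By regularity, $\bar p=\max_{\theta\in\Omega}p_\theta$ is integrable and $u_\lambda$ is locally Lipschitz. Also,

$$1/|\Omega|\le\kappa\le\textstyle\int\bar p\,/\,|\Omega|,\qquad\text{and}\qquad \int u_\lambda\ge\kappa\int\lambda\ \text{ for every }\lambda. \tag{2.2}$$

Let $\Omega_r$ be the closed $r$-neighborhood of $\Omega$, and put

$$w_r(z)=\max\{|p_\theta(z)-p_{\theta'}(z)|:\ \theta,\theta'\in\Omega,\ |\theta-\theta'|\le r\},\qquad\omega(r)=\int w_r\,dz.$$

Both $\omega(r)$ and $|\Omega_r\setminus\Omega|$ tend to zero with $r$.

**Theorem 2.1** If $K$ lies in the ball of radius $r$ about the origin, then

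$$\frac{1-\omega(3r)}{1+\kappa\,|\Omega_r\setminus\Omega|}\ \le\ \frac{S(K)}{\kappa|K|}\ \le\ 1. \tag{2.3}$$

The upper bound also holds for randomized rules, and for confidence regions of variable shape with volume at most $|K|$.

*Proof.* Let $C(z)$ be a region of volume at most $|K|$. Its coverage, averaged over a prior density $\lambda$, is

$$\int\!\!\int_{C(z)\cap\Omega}\lambda(\theta)p_\theta(z)\,d\theta\,dz\le|K|\int u_\lambda .$$

The bound is preserved by randomization. This proves the upper bound.

For the lower bound, write $\omega=\omega(3r)$ and $\beta=|\Omega_r\setminus\Omega|$, and assume $\omega<1$. Up to a null set, partition $\Omega_r$ into finitely many Borel sets $Q_j$ of positive volume and diameter at most $r$. Put

$$\Omega^j=\{\theta\in\Omega:\operatorname{dist}(\theta,Q_j)\le r\},\qquad q_j=\min_{\theta\in\Omega^j}p_\theta .$$

Then $q_j\le p_\theta\le q_j+w_{3r}$ for $\theta\in\Omega^j$. In particular, $\int q_j\ge1-\omega$.

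As $(A_j)$ ranges over Borel partitions of the sample space, the vectors $(\int_{A_j}q_j)_j$ form a compact convex set: Dvoretzky, Wald and Wolfowitz (1951). The minimax theorem therefore gives a partition $(A_j)$ and weights $\ell_j\ge0$ with $\sum\ell_j|Q_j|=1$, such that

$$\int_{A_j}q_j\ \ge\ L|Q_j|\quad\text{for all }j,\qquad\text{where } L=\int\max_j\ell_jq_j>0 .$$

On $A_j$, let $\delta$ be a Borel map into $Q_j$ that carries the nonatomic measure $q_j\,dz$ to a multiple of Lebesgue measure. The multiple is at least $L$. For $\theta\in\Omega$ we have $\theta-K\subset\Omega_r$, and $\theta\in\Omega^j$ whenever $Q_j$ meets $\theta-K$. Hence

$$P_\theta[\delta(Z)\in\theta-K]\ \ge\ \sum_jL\,|Q_j\cap(\theta-K)|=L|K|.$$

It remains to compare $L$ with $\kappa$. Let $\ell=\max_j\ell_j$, so that $L\ge\ell(1-\omega)$. The function $\lambda=\sum\ell_j1_{Q_j\cap\Omega}$ satisfies $\int\lambda\ge1-\ell\beta$ and $\int u_\lambda\le L+\ell\omega$. By (2.2),

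$$\kappa\le L+\ell(\omega+\kappa\beta)\le L\,\frac{1+\kappa\beta}{1-\omega}.\qquad\blacksquare$$

For convex $\Omega$ and normal or Student noise, the left side of (2.3) is $1-O(r)$.

We next describe the limit problem, in which the probability of success is replaced by a density of success.

**Definition 2.2 (Equalizer rules):** The *hit measure* of a rule $\delta$ with values in $\Omega$ is

$$H_\delta(E)=\int_{\{\delta(z)\in E\}}p_{\delta(z)}(z)\,dz,\qquad E\subset\Omega .$$

For a randomized rule, average over the randomization. We call $\delta$ an *equalizer of level $k$* if $H_\delta(E)=k|E|$ for all Borel $E\subset\Omega$.

For a smooth nondegenerate rule, the density of $H_\delta$ at $\theta$ is the $P_\theta$-density of $\delta(Z)$ at the true value. The limit problem is to maximize the essential infimum of this density.

**Lemma 2.1** The infimum in (2.1) is attained. Every minimizer has a bounded upper semicontinuous version $\lambda^*$, positive almost everywhere, such that $u=u_{\lambda^*}$ satisfies

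$$u(z)=\max_{\theta\in\Omega}\lambda^*(\theta)p_\theta(z),\qquad\lambda^*(\theta)=\inf_z\frac{u(z)}{p_\theta(z)} \tag{2.4}$$

for all $z$ and $\theta$.

*Proof.* Given $\lambda$, let $\bar\lambda(\theta)=\inf_zu_\lambda(z)/p_\theta(z)$. This function is upper semicontinuous. Using a countable dense set of $z$, we see that $\bar\lambda\ge\lambda$ almost everywhere. Hence $\max_\theta\bar\lambda(\theta)p_\theta=u_{\bar\lambda}=u_\lambda$. Integrating $\bar\lambda(\theta)p_\theta\le u_\lambda$ gives $\bar\lambda\le\int u_\lambda$.

A minimizing sequence is therefore bounded in $L^\infty$, and has a weak-\* convergent subsequence. For each $z$, the map $\lambda\mapsto u_\lambda(z)$ is weak-\* lower semicontinuous. By Fatou's lemma, the limit is a minimizer.

For any minimizer $\lambda$, (2.2) gives $\int\bar\lambda\le1$. So $\lambda^*=\bar\lambda$ is a version of $\lambda$, and it satisfies (2.4).

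Finally, let $N=\{\lambda^*=0\}$, and apply (2.2) to $\lambda^*+\varepsilon1_N$:

$$\kappa(1+\varepsilon|N|)\le\int\max(u,\varepsilon\bar p)=\kappa+\varepsilon\int(\bar p-u/\varepsilon)_+ .$$

Since $u>0$ everywhere, the last integral tends to zero with $\varepsilon$. Thus $|N|=0$. $\blacksquare$

**Observation 2.1** Let $\lambda$ be a bounded prior density. Suppose that $\delta(z)$ maximizes $\lambda(\theta)p_\theta(z)$ for almost every $z$, and that $\delta$ is an equalizer of level $k$. Then $k=\kappa$, and $\lambda$ attains (2.1). Indeed,

$$\kappa\le\int u_\lambda\le\int\lambda\,dH_\delta=k=\int\lambda^*\,dH_\delta\le\int u=\kappa .$$

**Theorem 2.2** Assume the score condition.

(i) The minimizer $\lambda^*$ is unique. For almost every $z$, the posterior mode $\delta^*(z)=\arg\max_\theta\lambda^*(\theta)p_\theta(z)$ is unique.

(ii) The rule $\delta^*$ is an equalizer of level $\kappa$.

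(iii) If a possibly randomized rule $\delta$ satisfies $H_\delta(E)\ge\kappa|E|$ for all Borel $E\subset\Omega$, then $\delta=\delta^*$ almost everywhere.

(iv) Let $K_j$ lie in balls about the origin whose radii tend to zero. If rules $\delta_j$ satisfy

$$\inf_\theta P_\theta[\theta\in\delta_j(Z)+K_j]\big/S(K_j)\to1,$$

then $\delta_j(Z)-\delta^*(Z)\to0$ in $P_\theta$-probability for every $\theta$.

*Proof.* Fix a minimizer $\lambda^*$ as in Lemma 2.1. If $\theta$ is a posterior mode at $z$, then $\log u-\log p_\theta$ has a minimum at $z$. Wherever $u$ is differentiable, and so almost everywhere,

$$\nabla\log u(z)=\nabla_z\log p_\theta(z). \tag{2.5}$$

By the score condition, the mode is almost everywhere unique. The set of pairs ($z$, mode) is closed, so we may choose a Borel selection $\delta^*$.

(ii) We use a first variation, as in Gangbo and McCann (1995). For continuous $\chi$ on $\Omega$ and small $|\varepsilon|$, let

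$$u^\varepsilon(z)=\max_\theta\,(1+\varepsilon\chi(\theta))\lambda^*(\theta)p_\theta(z).$$

By (2.2), $\int u^\varepsilon\ge\kappa(1+\varepsilon\int\chi\lambda^*)$, with equality at $\varepsilon=0$. Where the mode is unique, upper semicontinuity shows that the maximizers for $u^\varepsilon$ converge to $\delta^*(z)$. There, $(u^\varepsilon-u)/\varepsilon\to\chi(\delta^*)u$. These quotients are dominated by $u\max|\chi|$. Using both signs of $\varepsilon$, we obtain

$$\int\chi(\delta^*(z))\,u(z)\,dz=\kappa\int\chi\lambda^*\,d\theta. \tag{2.6}$$

Thus $\lambda^*\,dH_{\delta^*}=\kappa\lambda^*\,d\theta$. The set $\{\lambda^*=0\}$ is null, and $\delta^*$ never enters it because $u>0$. Dividing by $\lambda^*$ proves (ii).

(iii) We have $\kappa\le\int\lambda^*\,dH_\delta\le\int u=\kappa$. Equality forces $\delta(z)$ to be a posterior mode, with probability one, for almost every $z$.

(i) Let $\lambda'$ be another minimizer, and put $u'=u_{\lambda'}$. By (ii) and (iii), its posterior mode is also $\delta^*$. By (2.5), $\nabla\log u'=\nabla\log u$ almost everywhere. Both functions are locally Lipschitz and $\int u'=\int u$, so $u'=u$. Now (2.4) gives $\lambda'=\lambda^*$.

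(iv) Put

$$G_j(z)=\frac1{|K_j|}\int_{\Omega\cap(\delta_j(z)+K_j)}\lambda^*(\theta)p_\theta(z)\,d\theta\ \le\ u(z).$$

By Theorem 2.1, $\int G_j\to\kappa=\int u$, so $G_j\to u$ in $L^1$. Every subsequence has a further subsequence along which $G_j\to u$ almost everywhere.

Fix a point $z$ of convergence with a unique mode. For large $j$, choose $\theta_j\in\Omega\cap(\delta_j(z)+K_j)$ with $\lambda^*(\theta_j)p_{\theta_j}(z)\ge G_j(z)$. By upper semicontinuity, $\theta_j\to\delta^*(z)$. Hence $\delta_j(z)\to\delta^*(z)$. $\blacksquare$

**Observation 2.2** The proofs of (iii) and (iv) need only an upper semicontinuous prior density $\lambda^*$, with $\int\max_\theta\lambda^*(\theta)p_\theta=\kappa$, whose posterior mode is almost everywhere unique.

By (2.6), $\delta^*$ carries the probability density $u/\kappa$ to $\lambda^*$. Moreover,

$$-\log p_\theta(z)\ge\log\lambda^*(\theta)-\log u(z),$$

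with equality on the graph of $\delta^*$. This is the Kantorovich optimality condition for the transport cost $-\log p_\theta(z)$. Here neither marginal is given in advance: the equalizer property determines both.

The uniqueness of $\lambda^*$ is special to the limit. At a positive tolerance, Kamberova and Mintz (1999, Corollary 2.1) find nondenumerably many least favorable priors.

## 3 Monotone Rules and the Geometry of the Workspace

In this section $n=1$.

**Definition 3.1** The noise is *smoothly log-concave* if $f=e^{-h}$, where $h$ is $C^2$ and $D^2h$ is everywhere positive definite.

Such a density is regular, since it decays exponentially, and it satisfies the score condition. The map $\nabla h$ is a $C^1$ diffeomorphism onto an open set.

**Theorem 3.1** Let the noise be smoothly log-concave.

(i) For any workspaces $\Omega_0,\Omega_1$ and $0<t<1$,

$$\kappa\big((1-t)\Omega_0+t\Omega_1\big)^{-1/m}\ \ge\ (1-t)\,\kappa(\Omega_0)^{-1/m}+t\,\kappa(\Omega_1)^{-1/m}. \tag{3.1}$$

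(ii) If $\Omega$ is convex, then $\lambda^*$ is log-concave. Consequently $\delta^*(z)$ is, for every $z$, the unique minimizer over $\Omega$ of the strictly convex function $h(z-\theta)-\log\lambda^*(\theta)$.

By (2.2), $1/\kappa(\Omega)\to|\Omega|$ for normal noise whose variance tends to infinity. Thus $1/\kappa$ is an effective volume, and (3.1) contains the classical Brunn–Minkowski inequality as a limit.

The theorem parallels the results of Brascamp and Lieb (1976) for the first Dirichlet eigenvalue. Our proof combines two solutions by infimal convolution, an idea used for other equations by Alvarez, Lasry and Lions (1997) and Salani (2005).

We first need a Jacobian identity. Let $\lambda=e^{-W}$ be bounded and upper semicontinuous on a workspace, with $\int\lambda>0$. Define

$$g(z)=\min_\theta\{W(\theta)+h(z-\theta)\}.$$

Let $\delta(z)$ be a Borel choice of minimizer, and put $x(z)=z-\delta(z)$. The function $g$ is locally semiconcave, and $\nabla h(x(z))$ is a supergradient of $g$ at $z$.

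By Alexandrov's theorem (Villani, 2009, Theorem 14.25), there is a Borel set $G$ of full measure on which $g$ has a second-order Taylor expansion and its superdifferential is differentiable. On $G$, the map $\delta$ is therefore differentiable, with Jacobian

$$J(z)=\frac{\det M(z)}{\det D^2h(x(z))},\qquad M(z)=D^2h(x(z))-D^2g(z).$$

The matrix $M(z)$ is positive semidefinite, since $W(\delta(z))+h(\cdot-\delta(z))$ touches $g$ from above at $z$.

**Lemma 3.1** (a) $\int_G\lambda(\delta(z))J(z)\,dz\le\int\lambda$.

(b) If $\lambda=\lambda^*$, then $J(z)=f(x(z))/\kappa$ almost everywhere.

*Proof.* Since $\delta$ is differentiable on $G$, the area formula (Federer, 1969, 3.1.8 and 3.2.5) gives

$$\int_AJ\,dz=\int\#\big(A\cap\delta^{-1}(\theta)\big)\,d\theta\quad\text{for Borel }A\subset G .$$

(a) It suffices to show that almost every $\theta$ has at most one preimage. For an integer $R$, the function

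$$W_R(\theta)=\max_{|z|\le R}\{g(z)-h(z-\theta)\}$$

is locally Lipschitz and is at most $W$ on the workspace. If $|z|\le R$ and $\delta(z)=\theta$, then $z$ attains this maximum. If in addition $W_R$ is differentiable at $\theta$, then $\nabla W_R(\theta)=\nabla h(z-\theta)$, which determines $z$. Letting $R$ increase proves the claim.

(b) For Borel $A\subset G$, the equalizer property gives

$$\int_Af(x(z))\,dz\le\kappa\,|\delta(A)|\le\kappa\int_AJ\,dz .$$

So $f(x)\le\kappa J$ almost everywhere. Together with (a), this yields

$$\kappa=\int\lambda^*(\delta)f(x)\,dz\le\kappa\int\lambda^*(\delta)J\,dz\le\kappa .$$

Since $\lambda^*(\delta)>0$, equality holds almost everywhere. $\blacksquare$

*Proof of Theorem 3.1.* Put $t_0=1-t$, $t_1=t$ and $\kappa_i=\kappa(\Omega_i)$. Let $W_i,g_i,x_i,M_i$ be the objects above for the least favorable prior on $\Omega_i$. On $t_0\Omega_0+t_1\Omega_1$, define

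$$W(\theta)=\min\Big\{\sum t_iW_i(\theta_i):\ \theta_i\in\Omega_i,\ \sum t_i\theta_i=\theta\Big\}.$$

Then $\lambda=e^{-W}$ is bounded and upper semicontinuous, with positive integral. Symbols without a subscript refer to this $\lambda$. Let $\tilde\kappa=(\sum t_i\kappa_i^{-1/m})^{-m}$. We shall show that

$$f(x(z))\le\tilde\kappa\,J(z),\qquad z\in G. \tag{3.2}$$

*Step 1: contact.* Convexity of $h$ gives

$$g\Big(\sum t_iy_i\Big)\le\sum t_ig_i(y_i)\qquad\text{for all }y_0,y_1. \tag{3.3}$$

Fix $z\in G$, and write $x=x(z)$. Choose $\theta_0,\theta_1$ attaining the minimum that defines $W(\delta(z))$, and put $z_i=\theta_i+x$. Then $\sum t_iz_i=z$, and

$$\sum t_ig_i(z_i)\le\sum t_i\big(W_i(\theta_i)+h(x)\big)=g(z).$$

So equality holds in (3.3) at $(z_0,z_1)$.

*Step 2: second derivatives.* The functions $g_i$ need not be twice differentiable at $z_i$, so we perturb. Fix $\varepsilon>0$. Let $P(y)$ be the second-order Taylor polynomial of $g$ at $z$, minus $\varepsilon|y-z|^2/2$. Then $P\le g$ near $z$. Hence the locally semiconcave function

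$$\Psi(y_0,y_1)=\sum t_ig_i(y_i)-P\Big(\sum t_iy_i\Big)+\sum|y_i-z_i|^4$$

has a strict local minimum at $(z_0,z_1)$.

Jensen's lemma (Crandall, Ishii and Lions, 1992, Lemma A.3) states that in any neighborhood of such a minimum, the local minima of linear perturbations of $\Psi$ with slope below any given positive bound fill a set of positive measure. We can therefore choose $(y_0^k,y_1^k)\to(z_0,z_1)$ such that:

- $g_i$ is twice differentiable at $y_i^k$, and Lemma 3.1(b) holds there;
- $\nabla\Psi(y_0^k,y_1^k)\to0$ and $D^2\Psi(y_0^k,y_1^k)\ge0$.

The gradient condition gives $\nabla g_i(y_i^k)\to\nabla g(z)=\nabla h(x)$. Thus $x_i^k:=x_i(y_i^k)\to x$. The Hessian condition, applied to vectors of the form $(\xi,\xi)$, gives

$$\sum t_iD^2g_i(y_i^k)\ge D^2g(z)-(\varepsilon+o(1))I .$$

Hence $M(z)+2\varepsilon I\ge\sum t_iM_i(y_i^k)$ for large $k$. The function $\det^{1/m}$ is monotone and concave on positive semidefinite matrices. By Lemma 3.1(b),

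$$\det(M(z)+2\varepsilon I)^{1/m}\ \ge\ \sum t_i\left(\frac{f(x_i^k)\det D^2h(x_i^k)}{\kappa_i}\right)^{1/m}.$$

Letting $k\to\infty$ and then $\varepsilon\to0$ proves (3.2).

*Step 3: integration.* By (3.2) and Lemma 3.1(a),

$$\int u_\lambda\le\int e^{-g}=\int\lambda(\delta)f(x)\,dz\le\tilde\kappa\int\lambda. \tag{3.4}$$

This proves (i).

*Step 4: log-concavity.* Take $\Omega_0=\Omega_1=\Omega$ convex, so that $\tilde\kappa=\kappa$. By (3.4) and the uniqueness of the minimizer, $\lambda=c\lambda^*$ almost everywhere, where $c=\int\lambda$. Hence $cu=u_\lambda\le e^{-g}$. By (3.4) these continuous functions have the same integral, so $e^{-g}=cu$.

Taking the supremum over $z$ gives $\max\lambda=c\max\lambda^*$. By construction $\max\lambda=\max\lambda^*$, so $c=1$. Now (2.4) gives, for every $\theta$,

$$\lambda(\theta)\le\inf_z\frac{e^{-g(z)}}{f(z-\theta)}=\lambda^*(\theta).$$

Since $t$ is arbitrary, $\lambda^*$ is log-concave. $\blacksquare$

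**Corollary 3.1** Let $\varphi$ be the standard normal density on $\mathbf R^m$, let $f=\varphi$, and let $\Omega$ be a convex body. Consider the problem

$$\det D^2U(z)=\frac{\varphi(z-\nabla U(z))}{k}\ \text{ a.e.},\qquad\overline{\nabla U(\mathbf R^m)}=\Omega, \tag{3.5}$$

for a number $k>0$ and a convex function $U$ with locally Lipschitz gradient. It has exactly one solution, up to an additive constant in $U$, namely $k=\kappa$ and $\nabla U=\delta^*$. Moreover,

$$|\delta^*(z)-\delta^*(z')|^2\le(\delta^*(z)-\delta^*(z'))\cdot(z-z'). \tag{3.6}$$

*Proof.* By Theorem 3.1, $\delta^*$ is the proximal map of the convex function $-\log\lambda^*$. It is therefore the gradient of a convex function, and it satisfies (3.6). Lemma 3.1(b) gives the equation. The equalizer property shows that the range is dense in $\Omega$.

Conversely, let $(k,U)$ solve (3.5), and let $U^*$ be the Legendre transform of $U$. It is bounded below, and it is finite on the interior of $\Omega$. Hence $\lambda(\theta)\propto\exp(|\theta|^2/2-U^*(\theta))$ is a bounded prior density on $\Omega$. Its posterior mode is $\nabla U(z)$.

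Since $U^*$ is differentiable almost everywhere in $\Omega$, almost every $\theta$ has exactly one preimage under $\nabla U$. By the area formula, $\nabla U$ is an equalizer of level $k$. Apply Observation 2.1 and Theorem 2.2(iii). $\blacksquare$

The monotone rules of Zeytinoglu and Mintz (1984) have slopes between zero and one. Inequality (3.6) is the multidimensional form of that property.

The next theorem shows that, for isotropic unimodal noise and tight tolerances, no workspace of given volume is harder than a ball.

**Theorem 3.2** Let $f(x)$ be a nonincreasing function of $|x|$, and let $B$ be the centered closed ball with $|B|=|\Omega|$. Then $\kappa(\Omega)\ge\kappa(B)$.

*Proof.* Let $\lambda^*$ be as in Lemma 2.1. Let $\lambda^\circ$ be its symmetric decreasing rearrangement, which is a prior density on $B$. For $s>0$,

$$\{u_{\lambda^\circ}>s\}\subset\bigcup_{a>0}\big(\{\lambda^\circ>a\}+\{f>s/a\}\big).$$

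The right side is a union of concentric balls. By the classical Brunn–Minkowski inequality, each of them has volume at most that of $\{\lambda^*>a\}+\{f>s/a\}$. By (2.4), the latter set lies in $\{u>s\}$. Hence $|\{u_{\lambda^\circ}>s\}|\le|\{u>s\}|$. Integrate over $s$. $\blacksquare$

**Example 3.1** Let $m=1$ and $\Omega=[-d,d]$, with smoothly log-concave noise. The equation

$$\int\frac{f(x)}{k-f(x)}\,dx=2d$$

has a unique root $k>\max f$, because the left side decreases continuously from $\infty$ to $0$. Define

$$\theta(x)=-d+\int_{-\infty}^x\frac{f}{k-f},\qquad\delta(\theta(x)+x)=\theta(x),\qquad\lambda(\theta(x))\propto\frac1{k-f(x)} .$$

The derivative of $-\log\lambda$ at $\theta(x)$ is $h'(x)$. Thus $\lambda$ is log-concave and $\delta$ is its posterior mode. Also $\delta'=f(x)/k$ at $\theta(x)+x$, so $\delta$ is an equalizer of level $k$. By Observation 2.1 and Theorem 2.2, $(k,\lambda,\delta)=(\kappa,\lambda^*,\delta^*)$.

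## 4 Nonmonotone Equalizer Rules

For one Cauchy observation the score condition can fail. Nevertheless, the limit problem has an explicit solution on every interval.

**Theorem 4.1** Let $m=n=1$, $f(x)=1/(\pi(1+x^2))$ and $\Omega=[-d,d]$. Let $\alpha\in(\pi/2,\pi)$ solve $-\alpha\cot\alpha=d$, and put

$$x(\theta)=\cot\frac\alpha2\,\tan\frac{\alpha\theta}{2d}.$$

Then

$$\kappa=-\frac1{\pi\cos\alpha},$$

and (2.1) is attained by $\lambda^*(\theta)\propto1-\cos\alpha\,\cos(\alpha\theta/d)$. The posterior mode is determined by

$$\delta^*\big(\theta+x(\theta)\big)=\theta,\qquad\delta^*\big(\theta+1/x(\theta)\big)=\theta\quad(\theta\ne0).$$

Conclusions (ii)–(iv) of Theorem 2.2 hold, and $S([-e,e])=2e\kappa\,(1+O(e))$.

*Proof.* Put $k=-1/(\pi\cos\alpha)$, so that $\pi k>1$. Direct differentiation, using $\alpha/d=-\tan\alpha$, gives

$$2x'=(\pi k-1)+(\pi k+1)x^2,\qquad x(\pm d)=\pm1,\qquad(\log\lambda^*)'=-\frac{2x}{1+x^2}. \tag{4.1}$$

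In particular, $x'>x^2$. Thus $z_1(\theta)=\theta+x(\theta)$ increases from $-d-1$ to $d+1$. The odd function $z_2(\theta)=\theta+1/x(\theta)$ decreases from $\infty$ to $d+1$ on $(0,d]$. So $\delta^*$ is well defined.

Write $y=z-\theta$ and $x=x(\theta)$. Then

$$\frac{\partial}{\partial\theta}\log\big(\lambda^*(\theta)f(z-\theta)\big)=\frac{2(y-x)(1-xy)}{(1+x^2)(1+y^2)}.$$

Here $y-x=z-z_1(\theta)$, and $1-xy=x\,(z_2(\theta)-z)$ for $\theta\ne0$. Consider $|\theta|<d$.

- If $|z|\le d+1$, then $1-xy>0$. The derivative has the sign of $z-z_1(\theta)$.
- If $z>d+1$, then $y-x>0$. The derivative is positive for $\theta\le0$, and has the sign of $z_2(\theta)-z$ for $\theta>0$.

The case $z<-d-1$ is symmetric. In every case, $\delta^*(z)$ is the unique posterior mode.

Since $f(1/x)=x^2f(x)$, the hit measure has density

$$f(x)z_1'+f(1/x)|z_2'|=f(x)(1-x^2+2x')=k,$$

by (4.1). Apply Observations 2.1 and 2.2 and Theorem 2.1. $\blacksquare$

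The rule rises to $d$ at $z=d+1$, and then returns to $0$ as $z\to\infty$. Kamberova and Mintz (1999) found a similar redescending shape for their near-minimax rules. By Theorem 2.2(iv), this shape is necessary for asymptotic minimaxity at tight tolerances, for every $d$.

## 5 Minimax Risk at High Confidence

We now fix the tolerance and let the noise decrease. Let $n=1$, let $V\sim\mathcal N(0,\sigma^2I)$, and let $K$ be the closed unit ball. Write $c_\sigma(\Omega)$ for the minimax risk. Write $q_\sigma=P[|V|>1]$ for the risk of the rule $\delta(z)=z$.

**Definition 5.1** Let $s$ be the uniform probability measure on the unit sphere. For a continuous vector field $b:\mathbf R^m\to\mathbf R^m$, let

$$A_b(\theta)=\int e^{\xi\cdot b(\theta+\xi)}\,s(d\xi),\qquad\rho(\Omega)=\inf_b\,\max_{\theta\in\Omega}A_b(\theta).$$

This is a convex program that does not involve $\sigma$. It suffices to consider $b$ with compact support.

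**Theorem 5.1** Let $\sigma\to0$.

(i) If $b$ is continuous with compact support, the rule $z+\sigma^2b(z)$ has risk $q_\sigma(A_b(\theta)+o(1))$, uniformly in $\theta\in\Omega$.

(ii) For every nonempty compact set $\Omega'$ in the interior of $\Omega$,

$$\rho(\Omega')\le\liminf\frac{c_\sigma(\Omega)}{q_\sigma}\le\limsup\frac{c_\sigma(\Omega)}{q_\sigma}\le\rho(\Omega).$$

(iii) If $\Omega$ is a convex body, then $c_\sigma(d\Omega)/q_\sigma\to\rho(d\Omega)$ for all but countably many $d>0$.

(iv) If a convex body $\Omega$ is not contained in a unit ball, then $0<\rho(\Omega)<1$.

*Proof.* Write $V=(1+\sigma^2T)\xi$, where $\xi\sim s$ is independent of $T$. The density of $T$, divided by $q_\sigma$, is proportional to

$$(1+\sigma^2\tau)^{m-1}e^{-\tau-\sigma^2\tau^2/2},$$

and it integrates to one over $\tau>0$. It therefore converges locally uniformly to $e^{-\tau}$, and $P[T>\tau]/q_\sigma\to e^{-\tau}$ locally uniformly.

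(i) Take $L>\sup|b|$. The rule fails if $T>L$ and succeeds if $T<-L$. For $|T|\le L$, uniformly,

$$|V+\sigma^2b(\theta+V)|=1+\sigma^2\big(T+\xi\cdot b(\theta+\xi)+o(1)\big).$$

Conditioning on $\xi$ proves (i). It also proves the upper bound in (ii).

(ii) We first construct a prior. Since $A_b$ is convex in $b$, the minimax theorem of Fan (1953) gives a probability measure $\mu$ on $\Omega'$ with $\int A_b\,d\mu\ge\rho(\Omega')$ for every $b$. Translates of $\mu$ satisfy the same inequality. Mollifying $\mu$, we obtain a continuous density $\lambda$ on $\mathbf R^m$, supported in $\Omega$, with $\int A_b\lambda\ge\rho(\Omega')$ for every $b$. Put

$$F(z,\gamma)=\int\lambda(z-\xi)e^{\xi\cdot\gamma}s(d\xi),\qquad j(z)=\inf_{\gamma\in\mathbf R^m}F(z,\gamma).$$

Then $\int A_b\lambda=\int F(z,b(z))\,dz$.

The function $j$ is bounded and upper semicontinuous, and $F$ vanishes for $z$ outside $\Omega+K$. Let $j'>j$ be continuous on $\Omega+K$. Near each point, some constant $\gamma$ satisfies $F(z,\gamma)<j'(z)$. Since $F$ is convex in $\gamma$, a partition of unity gives a continuous $b$ with $F(z,b(z))<j'(z)$ on $\Omega+K$. Consequently,

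$$\int j=\inf_b\int A_b\lambda\ \ge\ \rho(\Omega'). \tag{5.1}$$

Next, write an arbitrary rule as $z+\sigma^2\gamma_\sigma(z)$. Its Bayes risk is $\int I_\sigma(z,\gamma_\sigma(z))\,dz$, where

$$I_\sigma(z,\gamma)=E\big[\lambda(z-V)\,1\{|V+\sigma^2\gamma|>1\}\big].$$

The event in braces contains $\{T>-\xi\cdot\gamma\}$. Restricting to $|T|\le L$, we get

$$\liminf_{\sigma\to0}\ \inf_\gamma\frac{I_\sigma(z,\gamma)}{q_\sigma}\ \ge\ j_L(z)-e^{-L}\max\lambda,$$

where

$$j_L(z)=\inf_\gamma\int\lambda(z-\xi)\min(e^{\xi\cdot\gamma},e^L)\,s(d\xi).$$

We claim that $\lim_{L\to\infty}j_L(z)\ge j(z)$. Take near-minimizers $\gamma_L$ along a sequence $L\to\infty$. If they have a bounded subsequence, the claim follows by passing to a limit. Otherwise we may assume that $|\gamma_L|\to\infty$ and $\gamma_L/|\gamma_L|\to\eta$.

If the measure $\lambda(z-\xi)s(d\xi)$ charged $\{\xi\cdot\eta>0\}$, Fatou's lemma would give $j_L(z)\to\infty$. This is impossible, since $j_L\le j$. The measure is therefore carried by $\{\xi\cdot\eta<0\}$, as the equator is null. Then $F(z,t\eta)\to0$ as $t\to\infty$, so $j(z)=0$. This proves the claim.

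Fatou's lemma in $z$, together with (5.1), now gives the lower bound in (ii).

(iii) Both $c_\sigma$ and $\rho$ are translation invariant, so we may assume that $0$ is interior to $\Omega$. The function $d\mapsto\rho(d\Omega)$ is then nondecreasing. Apply (ii) at its points of continuity.

(iv) Take $b(z)=-\varepsilon z$. Then $A_b(\theta)\le\exp(-\varepsilon+\varepsilon^2|\theta|^2/2)$, which is less than one on $\Omega$ for small $\varepsilon$.

For positivity, choose a compact convex set $\Omega'$ in the interior of $\Omega$ with circumradius $R>1$. Its circumcenter $z$ is a convex combination of points $z-R\xi_i\in\Omega'$ with $|\xi_i|=1$. Hence $z-\xi_i\in\Omega'$, and every closed hemisphere contains some $\xi_i$.

Let $\lambda$ be a continuous density that is positive exactly on the interior of $\Omega$. For $z'$ near $z$, the measure $\lambda(z'-\xi)s(d\xi)$ charges every open hemisphere. So $F(z',\gamma)\to\infty$ as $|\gamma|\to\infty$, and $j(z')>0$. Therefore $\rho(\Omega)\ge\int j>0$. $\blacksquare$

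## 6 Conclusions

The method of Zeytinoglu, Kamberova and Mintz is to find a rule that is both Bayes and an equalizer. For tight tolerances, this method does not depend on the order of the real line. Under the score condition, there is exactly one such rule for the limit problem, on every workspace and in every dimension, and all asymptotically minimax rules converge to it. Optimal transport supplies the appropriate notion of monotonicity.

The difficulty of a workspace at tight tolerances is measured by the effective volume $1/\kappa(\Omega)$. For one observation with smoothly log-concave noise, it obeys the Brunn–Minkowski inequality. For one observation with isotropic unimodal noise, it is largest for a ball among workspaces of given volume.

At high confidence, with normal noise and a spherical tolerance, a convex restriction that does not fit inside the tolerance ball reduces the risk by the constant factor $\rho(\Omega)\in(0,1)$, outside a countable set of dilations. Corrections of order $\sigma^2$ to the observation come arbitrarily close to this factor.

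Two questions remain open. The first is to describe exact minimax rules in dimension $m\ge2$ at a fixed tolerance and noise level. The second is whether the exceptional dilations in Theorem 5.1(iii) can occur when $m\ge2$.

## References

[1] Alvarez, O., J.-M. Lasry and P.-L. Lions (1997). "Convex viscosity solutions and state constraints," *J. Math. Pures Appl.* **76**, 265–288.

[2] Berry, J. C. (1990). "Minimax estimation of a bounded normal mean vector," *J. Multivariate Anal.* **35**, 130–139.

[3] Bickel, P. J. (1981). "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Ann. Statist.* **9**, 1301–1309.

[4] Brascamp, H. J. and E. H. Lieb (1976). "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.* **22**, 366–389.

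[5] Casella, G. and W. Strawderman (1981). "Estimating a bounded normal mean," *Ann. Statist.* **9**, 870–878.

[6] Crandall, M., H. Ishii and P.-L. Lions (1992). "User's guide to viscosity solutions of second order partial differential equations," *Bull. Amer. Math. Soc.* **27**, 1–67.

[7] Dvoretzky, A., A. Wald and J. Wolfowitz (1951). "Relations among certain ranges of vector measures," *Pacific J. Math.* **1**, 59–74.

[8] Evans, S. N., B. B. Hansen and P. B. Stark (2005). "Minimax expected measure confidence sets for restricted location parameters," *Bernoulli* **11**, 571–590.

[9] Fan, K. (1953). "Minimax theorems," *Proc. Nat. Acad. Sci. USA* **39**, 42–47.

[10] Federer, H. (1969). *Geometric measure theory*, Springer-Verlag, New York.

[11] Gangbo, W. and R. J. McCann (1995). "Optimal maps in Monge's mass transport problem," *C. R. Acad. Sci. Paris Sér. I* **321**, 1653–1658.

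[12] Gupta, S., J. C. H. Lee, E. Price and P. Valiant (2023). "Minimax-optimal location estimation," *Advances in Neural Information Processing Systems* **36**.

[13] Kamberova, G. and M. Mintz (1999). "Minimax rules under zero-one loss for a restricted location parameter," *J. Statist. Plann. Inference* **79**, 205–221.

[14] Levit, B. Ya. (1980). "On asymptotic minimax estimates of the second order," *Theory Probab. Appl.* **25**, 552–568.

[15] Montiel Olea, J. L. and E. Zubova (2026). "Approximate minimax estimation of a bounded normal mean via stochastic mirror ascent," arXiv:2607.05350.

[16] Salani, P. (2005). "A Brunn–Minkowski inequality for the Monge–Ampère eigenvalue," *Adv. Math.* **194**, 67–86.

[17] Villani, C. (2009). *Optimal transport: old and new*, Springer-Verlag, Berlin.

[18] Weiss, L. and J. Wolfowitz (1967). "Maximum probability estimators," *Ann. Inst. Statist. Math.* **19**, 193–206.

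[19] Zeytinoglu, M. and M. Mintz (1984). "Optimal fixed size confidence procedures for a restricted parameter space," *Ann. Statist.* **12**, 945–957.
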